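\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\begin{document}

\title{An Inverse K\"orner--Marton Theorem and the Necessity of Partial Decoding for a Class of Z-interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Goldsmith showed that superposition encoding with partial decoding suffices to achieve the capacity region of a class of Z-interference channels. We show that this structure is also necessary. We assume finite alphabets and a nondegeneracy condition: the interfering link has positive transition probabilities, and a single-letter optimization has an essentially unique solution. For every direct link, we prove that this condition holds for almost every interfering link. Consider any sequence of codes attaining a Pareto-optimal rate pair that cannot be reached by treating interference as noise. We prove that the interfering codebook splits into clouds whose centers carry a positive rate, that the unintended receiver can recover the center with vanishing symbol error probability, and that the interference is asymptotically memoryless given the center. Up to zero rate, the center is all that this receiver can decode of the interfering message. The main step is an inverse theorem, which characterizes the input distributions that asymptotically attain equality in the K\"orner--Marton bound on a difference of output entropies. It also gives a new converse for channels that satisfy the nondegeneracy condition and only the first condition of Liu and Goldsmith: a Pareto-optimal point of their upper bound is achievable only if it lies in the Han--Kobayashi region.
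\end{abstract}

\newpage

\section{Introduction}

In an interference channel, each of two receivers wants one message and is disturbed by the other. The standard coding scheme, due to Han and Kobayashi \cite{HK}, arranges each codebook in clouds. A receiver decodes the cloud center of the interfering codeword and treats the rest as noise. The scheme is optimal for a class of deterministic channels \cite{EC}, where the cloud center is the interference signal itself. It is not optimal in general, even when only one receiver sees interference \cite{NXY}.

Channels with one-sided interference are called Z-interference channels. Liu and Goldsmith \cite{LG} proved that the Han--Kobayashi scheme is optimal for a class of noisy channels of this type. Bandemer and El Gamal \cite{BE} obtained a parallel result for communication under a disturbance constraint. Liu and Goldsmith point out a central obstacle to such converses: one has to account for partial decoding, although no receiver is asked to perform it. They get around the obstacle with the technique of K\"orner and Marton \cite{KM,CK}, which produces a random variable $U$ and a number $\gamma$ that occupy the places of the cloud center and its rate in the formulas. But this $U$ is made of past and future noisy outputs, and $\gamma$ is a slack in an inequality. Neither is a feature of the codebook. The converse therefore leaves open whether an optimal code must contain anything that the unintended receiver can decode.

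Several results describe the structure of good codes in other settings. The output of a good point-to-point code is close to memoryless \cite{SV}. At a corner point of the Gaussian interference channel, a user at its maximal rate limits the interferer to a rate at which it could be fully decoded \cite{BPS,PW}. A distribution with sublinear dual total correlation is a mixture of near-product measures, in which the mixing variable carries sublinear information \cite{Austin}. Partial decoding calls for a different conclusion. One has to find, inside an arbitrary code, a hidden message of positive rate that is not specified by the problem.

In this paper, we find that message. We first prove an inverse theorem for the K\"orner--Marton bound, for finite alphabets and under a nondegeneracy condition that holds for almost every pair of channels. Every input distribution that asymptotically attains the bound has a cloud center $U^n$. The center is a function of the input, it is determined up to zero rate by either output, and given the center both outputs are asymptotically memoryless. It is the largest part of the input that can be recovered from the interference, and is thus an asymptotic common part in the sense of G\'acs and K\"orner \cite{GK}.

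We next apply this theorem to Z-interference channels that satisfy the nondegeneracy condition. In the class solved in \cite{LG}, every code sequence attaining a Pareto-optimal point has the Han--Kobayashi structure, unless that point can be reached by treating interference as noise. The number $\gamma$ is then exactly the rate that the unintended receiver can decode. In the larger class for which \cite{LG} gives only an upper bound, the hidden message supplies, on the Pareto boundary of that bound, the one inequality that separates it from the Han--Kobayashi region.

The paper proceeds as follows. Section \ref{model} gives the model and the conditions. Section \ref{inverse} states the inverse theorem. Section \ref{regions} recalls the known rate regions, and Section \ref{meet} describes the codes that meet the upper bound. Section \ref{subclass} treats the class with known capacity region and works out an example. Section \ref{concl} concludes, and the longer proofs are in the Appendix in Section \ref{app}.

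\section{System Model} \label{model}

All alphabets are finite, and logarithms are natural unless stated otherwise. The channel consists of a direct link $V(y_1|x_1)$ and a link $V_2(y_2|x_1,x_2)$. The messages $M_1,M_2$ are independent and uniform. Transmitter $j$ maps $M_j$ to $X_j^n$, and Receiver $j$ estimates $M_j$ from $Y_j^n$. A sequence of codes \emph{attains} $(R_1,R_2)$ if its rates converge to this pair and its average error probability tends to zero. The capacity region is the set of attained pairs. The following two conditions are from \cite{LG}.

\medskip\noindent
{\bf Condition 1}: For every $n$ and every distribution of $X_1^n$, the entropy $H(Y_2^n|X_2^n=x_2^n)$ has the same value for all $x_2^n$.

\medskip\noindent
{\bf Condition 2}: A single distribution $p^*(x_2)$ makes $H(Y_2)$ equal to $\max_{p(x_1)p(x_2)}H(Y_2)$, whatever the distribution of $X_1$.

\medskip
As in \cite{LG}, fix a letter $\bar x_2$ and define the \emph{interfering link} $W(t|x_1)=V_2(t|x_1,\bar x_2)$. Its output is $T\in\mathcal T$, where letters that never occur are deleted. Condition 1 gives $H(Y_2^n|X_2^n)=H(T^n)$. The next elementary lemma shows that $T$ is in fact available to Receiver 2. It also shows that, for finite alphabets, Condition 1 can be checked on a single letter.

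\begin{lemma} \label{sim}
Suppose Condition 1 holds for $n=1$. Then for each $x_2$, the channels $V_2(\cdot|\cdot,x_2)$ and $W$ are degraded versions of each other, and Condition 1 holds for all $n$.
\end{lemma}

Our additional condition involves only $V$ and $W$. Write $X=X_1$, $Y=Y_1$ and $k=|\mathcal X_1|$, and let $\mathcal P$ be the simplex of distributions of $X$. For $p\in\mathcal P$, define
\begin{align}
\phi(p)=H(pV)-H(pW),\qquad
\hat\phi(p)=\max_{U\to X\to (Y,T),\ X\sim p}\ H(Y|U)-H(T|U). \label{env}
\end{align}
Thus $\hat\phi$ is the upper concave envelope of $\phi$; see \cite{Nair} for this view of auxiliary random variables.

\medskip\noindent
{\bf Condition 3}: (i) $\kappa:=\min_{x,t}W(t|x)>0$. (ii) For each $p\in\mathcal P$, the law of the random vector $P_{T|U}$ is the same for all $U$ that attain the maximum in (\ref{env}).

\medskip
Under Condition 3, all maximizers for $p$ have the same value of $H(T|U)$, which we denote by $\psi(p)$. The condition is generic.

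\begin{theorem} \label{generic}
Fix the alphabets and any channel $V$. Condition 3 holds for every $W$ outside a closed set of Lebesgue measure zero.
\end{theorem}

The main example of \cite{LG} is the \emph{modulo-sum channel}, in which $Y_2=T\oplus X_2$ over $\mathbb Z_q$ and the links $V$ and $W$ are arbitrary. It always satisfies Conditions 1 and 2. By Theorem \ref{generic}, almost every modulo-sum channel satisfies all three conditions. Lemma \ref{sim} and Theorem \ref{generic} are proved in Sections \ref{pfsim} and \ref{pfgeneric}.

\section{An Inverse Theorem for the K\"orner--Marton Bound} \label{inverse}

Let $X^n$ have any distribution, and let $Y^n$ and $T^n$ be its outputs through independent memoryless channels $V$ and $W$. We begin with the identity behind the converse of \cite{LG}.

\begin{lemma}[\cite{KM,CK}] \label{csiszar}
For any finite-valued random variable $Z$,
\[
H(Y^n|Z)-H(T^n|Z)=\sum_{i=1}^n \big[H(Y_i|Z,Y^{i-1},T_{i+1}^n)-H(T_i|Z,Y^{i-1},T_{i+1}^n)\big].
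\]
\end{lemma}

Taking $Z$ constant gives the K\"orner--Marton bound
\begin{align}
\Delta:=\sum_{i=1}^n\hat\phi(P_{X_i})-H(Y^n)+H(T^n)\ \ge\ 0. \label{deficit}
\end{align}
The next theorem describes the cases of asymptotic equality.

\begin{theorem} \label{main}
Let $(V,W)$ satisfy Condition 3, and consider any sequence of distributions of $X^n$ with $\Delta=o(n)$. There is a function $U^n$ of $X^n$, with values in $\{1,\dots,k\}^n$, that has the following properties.
\begin{enumerate}
\item[(a)] Some function $\hat U^n$ of $T^n$ satisfies $\sum_i\Pr[\hat U_i\ne U_i]=o(n)$. Both $H(U^n|T^n)$ and $H(U^n|Y^n)$ are $o(n)$.
\item[(b)] $H(T^n|U^n)=\sum_iH(T_i|U_i)-o(n)$ and $H(Y^n|U^n)=\sum_iH(Y_i|U_i)-o(n)$.
\item[(c)] $\sum_i[H(Y_i|U_i)-H(T_i|U_i)]=\sum_i\hat\phi(P_{X_i})-o(n)$, and
\[
H(U^n)=H(T^n)-\sum_i\psi(P_{X_i})+o(n).
\]
\item[(d)] If $Z$ is finite-valued, $Z\to X^n\to(Y^n,T^n)$, and $H(Z|T^n)=o(n)$, then $H(Z|U^n)=o(n)$.
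\end{enumerate}
Conversely, (a)--(c) imply $\Delta=o(n)$.
\end{theorem}

Part (b) says that $D(P_{T^n|U^n}\|\prod_iP_{T_i|U_i}\,|\,P_{U^n})=o(n)$, and likewise for $Y^n$. Each output thus looks as if the input had been drawn letter by letter around the center $U^n$. This is the sense in which the input is a superposition code. Part (d) makes the center unique up to $o(n)$ in entropy.

The proof is in Section \ref{pfmain}. Its idea is to predict $T_i$ from a random mixture of the other outputs. Equality in (\ref{deficit}) forces the prediction to lie near one of at most $k$ values, and this defines a label $\hat U_i$. The difficulty is to show that the label is determined by the codeword and not by the noise. We erase a fraction $\delta$ of the observations and show, by a conservation law, that the prediction moves away from these values with probability only $o(\delta)$. An isoperimetric inequality shows that a label which depends on the noise would make this probability at least of order $\delta$. The transmitter can therefore compute the labels by simulating the channel.

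Condition 3(ii) cannot simply be dropped. Let $V=W$ be a binary symmetric channel with crossover probability in $(0,1/2)$, and let $X^n$ consist of $n/2$ independent uniform bits, each sent twice. Then $\Delta=0$. The strong data processing inequality for independent letters gives $I(U^n;T^n)\le\lambda H(U^n)$ with a constant $\lambda<1$, so (a) forces $H(U^n)=o(n)$. Then $\sum_iH(T_i|U_i)=n\log2-o(n)$, and (b) fails.

\section{Rate Regions for Z-interference Channels} \label{regions}

We use three regions of nonnegative rate pairs. Each is a union over the distributions $p(q)p(u,x_1|q)p(x_2|q)$, and each is compact by the usual cardinality bounds.

The region $\mathcal G_N$, achieved by treating interference as noise with time sharing, is given by $R_j\le I(X_j;Y_j|Q)$ for $j=1,2$. It is contained in the achievable Han--Kobayashi region $\mathcal G_I$ \cite{HK}, \cite[Theorem 2]{LG}, which is given by
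\begin{align}
R_1&\le I(X_1;Y_1|U,Q)+\min\{I(U;Y_1|Q),\,I(U;Y_2|X_2,Q)\}, \label{hk1}\\
R_2&\le I(X_2;Y_2|U,Q), \label{hk2}\\
R_1+R_2&\le I(X_1;Y_1|U,Q)+I(U,X_2;Y_2|Q). \label{hk3}
\end{align}
Under Condition 1, the capacity region is contained in the convex region $\mathcal G_o$ \cite[Theorem 3]{LG} of pairs that satisfy, for some $\gamma$,
\begin{align}
R_1&\le I(X_1;Y_1|U,Q)+\gamma,\qquad R_2\le I(U,X_2;Y_2|Q)-\gamma, \label{o1}\\
0&\le\gamma\le\min\{I(U;Y_1|Q),\,I(U;Y_2|X_2,Q)\}. \label{o2}
\end{align}
Here Condition 1 gives $I(U,X_2;Y_2|Q)=H(Y_2|Q)-H(T|U,Q)$ and $I(U;Y_2|X_2,Q)=I(U;T|Q)$. The inequalities (\ref{o1}) and (\ref{o2}) imply (\ref{hk1}) and (\ref{hk3}). What the upper bound lacks is (\ref{hk2}).

\section{Codes that Meet the Upper Bound} \label{meet}

A point of a region is \emph{Pareto-optimal} if no other point of the region is at least as large in both coordinates. Given a code, let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Single-letter variables such as $U=U_Q$ denote the $Q$th coordinates.

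\begin{theorem} \label{codes}
Let a Z-interference channel satisfy Conditions 1 and 3. Let $(R_1,R_2)$ be a Pareto-optimal point of $\mathcal G_o$ that is not in $\mathcal G_N$. For every sequence of codes attaining $(R_1,R_2)$, there is a function $U^n\in\{1,\dots,k\}^n$ of $M_1$ for which the following hold, with $\gamma_n=H(U^n)/n$.
\begin{enumerate}
\item $\liminf\gamma_n>0$, and Receiver 2 can estimate $U^n$ from $Y_2^n$ with vanishing average symbol error probability.
\item Given $U^n$, the outputs $Y_1^n$ and $T^n$ are each asymptotically memoryless, as in Theorem \ref{main}(b).
\item The number $\gamma_n$ satisfies (\ref{o2}) up to $o(1)$, and
\begin{align}
R_1&=I(X_1;Y_1|U,Q)+\gamma_n+o(1), \label{r1}\\
R_2&=I(U,X_2;Y_2|Q)-\gamma_n+o(1), \label{r2}\\
R_2&\le I(X_2;Y_2|U,Q)+o(1). \label{r3}
\end{align}
\item Every function $Z$ of $M_1$ with $H(Z|Y_2^n)=o(n)$ satisfies $H(Z|U^n)=o(n)$.
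\end{enumerate}
\end{theorem}

The proof is in Section \ref{pfcodes}. Part 1 describes what the code enables Receiver 2 to do, whichever decoder is actually used. Since $U^n$ lies with high probability in a Hamming ball of volume $e^{o(n)}$ around the estimate, a hash of $o(n)$ bits would let Receiver 2 recover the whole block with vanishing error probability.

Inequality (\ref{r3}) is the missing inequality (\ref{hk2}). It determines where the upper bound is tight, including for channels whose capacity region is unknown.

\begin{corollary} \label{tight}
Under Conditions 1 and 3, a Pareto-optimal point of $\mathcal G_o$ is achievable if and only if it belongs to $\mathcal G_I$.
\end{corollary}
\begin{proof}
An achievable point of this kind either lies in $\mathcal G_N\subset\mathcal G_I$, or satisfies (\ref{hk1})--(\ref{hk3}) up to $o(1)$ by part 3. The region $\mathcal G_I$ is closed and achievable.
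\end{proof}

In particular, the sufficient condition for sum capacity in \cite[Corollary 2]{LG} is also necessary.

\begin{corollary}
Under Conditions 1 and 3, the sum capacity equals the maximum of the right side of (\ref{hk3}) if and only if some maximizer satisfies $I(U;Y_1|Q)\ge I(U;Y_2|Q)$.
\end{corollary}
\begin{proof}
Sufficiency is \cite[Corollary 2]{LG}. Conversely, an achievable pair with this sum is Pareto-optimal in $\mathcal G_o$. By Corollary \ref{tight}, it satisfies (\ref{hk1})--(\ref{hk3}) for some distribution. That distribution is a maximizer, and (\ref{hk3}) holds with equality. Comparing with the sum of (\ref{hk1}) and (\ref{hk2}) gives the claim.
\end{proof}

\section{Necessity of Partial Decoding for a Subclass of Z-interference Channels} \label{subclass}

Under Conditions 1 and 2, the capacity region equals $\mathcal G_o$ \cite[Section 6]{LG}. Theorem \ref{codes} therefore answers the question raised in the Introduction for the nondegenerate channels of this class.

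\begin{corollary} \label{necessary}
Let a Z-interference channel satisfy Conditions 1--3, as almost every modulo-sum channel does. At each Pareto-optimal point of its capacity region, either treating interference as noise with time sharing is optimal, or every sequence of codes attaining the point has properties 1--4 of Theorem \ref{codes}.
\end{corollary}

We illustrate this on the numerical example of \cite{LG}, with rates in bits. It is the binary modulo-sum channel in which $V$ erases with probability $0.4$ and $W$ flips with probability $0.1$. Let $x=\Pr[X_1=1]$ and let $h_b$ be the binary entropy. Up to an additive constant, $\phi$ equals
\[
\phi_0(x)=0.6\,h_b(x)-h_b(0.1+0.8x).
\]
The second derivative has the sign of $0.256\,x(1-x)-0.054$. So $\phi_0$ is strictly concave, then strictly convex, then strictly concave. A line above its graph touches it at no more than two points, and Condition 3 follows. The maximum of $\phi_0$ is attained exactly at $x^*\approx0.189$ and at $1-x^*$.

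The right side of (\ref{hk3}) is at most $1+\E\,\phi_0(\Pr[X_1=1|U,Q])$, and hence at most $1+\phi_0(x^*)\approx0.606$. Let $R^*=0.6\,h_b(x^*)\approx0.420$. Uniform inputs, with a binary symmetric channel of crossover probability $x^*$ from $U$ to $X_1$, achieve this sum rate for all $R^*\le R_1\le0.6$.

To approach this sum rate, $\Pr[X_1=1|U,Q]$ must concentrate on $\{x^*,1-x^*\}$, so $I(X_1;Y_1|U,Q)$ must approach $R^*$. Hence the points of this segment with $R_1>R^*$ lie outside $\mathcal G_N$, and at these points (\ref{r1}) gives
\[
\gamma_n\to R_1-R^*
\]
for every sequence of codes. For instance, in any sum-rate-optimal sequence with $R_1=0.6$, Receiver 2 can decode a part of the unwanted message of rate $0.6-R^*\approx0.180$, and no part of larger rate.

\section{Conclusions} \label{concl}

Under a generic nondegeneracy condition, the auxiliary random variable in the K\"orner--Marton bound corresponds to a cloud center that is present in every asymptotically extremal input. For the nondegenerate channels in the class of Liu and Goldsmith, this makes superposition structure and a decodable part of the interference necessary at every Pareto-optimal point beyond the reach of treating interference as noise. Without their second condition, it shows that their upper bound is tight at a Pareto-optimal point only if the Han--Kobayashi region reaches that point.

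The proof uses compactness and gives no explicit rate of convergence. It does not cover Gaussian channels. Whether a decodable part is still necessary on the exceptional set where Condition 3 fails remains open, as does the capacity region under Condition 1 alone.

\section{Appendix} \label{app}

We identify an auxiliary random variable $U$ with the law $\nu$ of $P_{X|U}$. This is a probability measure on $\mathcal P$, with mean $\bar\nu=P_X$. Define
\[
d(\nu)=\hat\phi(\bar\nu)-\int\phi\,d\nu\ \ge0,
\]
and call $\nu$ \emph{optimal} if $d(\nu)=0$. The function $\hat\phi$ is concave and upper semicontinuous on a polytope, and hence continuous. So $d$ is continuous on the weakly compact set of probability measures on $\mathcal P$. Condition 3(ii) says that optimal measures with the same mean have the same image under $p\mapsto pW$.

Let $\mathcal P_p$ be the face of $\mathcal P$ that has $p$ in its relative interior. There is a linear function $\ell_p$ with $\ell_p\ge\hat\phi$ on $\mathcal P_p$ and $\ell_p(p)=\hat\phi(p)$. A measure with mean $p$ is carried by $\mathcal P_p$ and satisfies $d(\nu)=\int(\ell_p-\phi)\,d\nu$.

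We write $\|\cdot\|$ for the Euclidean norm and $\langle z_i\rangle=\frac1n\sum_iz_i$ for an average over coordinates.

\subsection{Proof of Lemma \ref{sim}} \label{pfsim}

Write each nonzero column of a channel matrix as $m_tw_t$, where $m_t>0$ and the entries of $w_t$ sum to one. The output entropy is $-\sum_t m_t(p\cdot w_t)\log(m_t\,p\cdot w_t)$. If two channels have the same output entropy on $\mathcal P$, then by scaling these expressions agree on the whole positive orthant. Differentiating twice in the direction $(1,\dots,1)$ shows that $\sum_tm_t/(p\cdot w_t)$ is the same for both.

Reciprocals of pairwise nonproportional linear forms are linearly independent, as their poles are distinct. So each vector $w$ has the same total weight $\sum_{t:w_t=w}m_t$ in both channels. One channel simulates the other by reading $w$ from its own output and choosing an output $t$ of the other with $w_t=w$, with probability proportional to $m_t$.

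It follows that $I(X_1^n;Y_2^n|X_2^n=x_2^n)$ does not depend on $x_2^n$. Taking $p$ to be a point mass shows that $H(Y_2|X_1=x_1,X_2=x_2)$ does not depend on $x_2$. Together these give Condition 1. \qed

\subsection{Proof of Theorem \ref{generic}} \label{pfgeneric}

It suffices to consider strictly positive $W$. A \emph{circuit} is a minimal linearly dependent set $p_1,\dots,p_m\in\mathcal P$. It has $m\le k+1$. Its relation $\sum_j\alpha_jp_j=0$ is unique up to scale, all $\alpha_j$ are nonzero, and $\sum_j\alpha_j=0$. Call $W$ \emph{exceptional} if there are a face of $\mathcal P$, a linear function $\ell\ge\phi$ on that face, and a circuit in that face, such that $\ell(p_j)=\phi(p_j)$ for all $j$ and the vectors $p_jW$ are not all equal.

Suppose $W$ is not exceptional. Fix $p$, let $\mathcal K=\{p'\in\mathcal P_p:\ell_p(p')=\phi(p')\}$, and let $\chi$ be any continuous function. Every circuit in $\mathcal K$ satisfies $\sum_j\alpha_j\chi(p_jW)=0$. Choose from $\mathcal K$ a basis of its span. Each other point of $\mathcal K$ forms a circuit with part of this basis, so $p'\mapsto\chi(p'W)$ agrees on $\mathcal K$ with a linear function. All optimal measures with mean $p$ are carried by $\mathcal K$, so they give this function the same integral. Thus Condition 3 holds.

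The exceptional set is definable in the real field with exponentiation, which is o-minimal \cite{Wilkie}. We use three standard facts about such structures \cite{vdD}. A definable set with empty interior has a closure of measure zero. A definable family of nonempty sets has a definable selection. A definable map on an open set is $C^1$ on a dense open subset.

By the first fact, it is enough to show that the exceptional set has empty interior. Suppose not. There are finitely many choices of the face, of $m$, and of the supports of the $p_j$. So on some open set of channels $W$, these choices are fixed, and $\ell$ and the $p_j$ can be selected as $C^1$ functions of $W$.

The function $\ell-\phi$ is smooth on the relative interior of $\mathcal P_{p_j}$ and has a minimum at $p_j$. Its derivative along that face therefore vanishes at $p_j$. Differentiate the identity $\ell(p_j)=\phi(p_j)$ in the direction that raises $W(t|x)$ and lowers $W(t'|x)$ at unit speed. The motion of $p_j$ contributes nothing, and we obtain
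\[
\dot\ell(p_j)=p_j(x)L_j,\qquad L_j=\log\frac{p_jW(t)}{p_jW(t')}.
\]
Multiply by $\alpha_j$ and sum over $j$. Since $\dot\ell$ is linear and $x$ is arbitrary, we get $\sum_j\alpha_jL_jp_j=0$. By uniqueness of the relation, $L_j$ does not depend on $j$. This holds for all $t,t'$, so the vectors $p_jW$ coincide, a contradiction. \qed

\subsection{Proof of Theorem \ref{main}} \label{pfmain}

\subsubsection*{Step 1: Consequences of Condition 3}

\begin{lemma} \label{compact}
(i) For each $\theta>0$ there is $C_\theta\ge1$ such that, for all $\nu$,
\[
\Big|\int H(pW)\,d\nu(p)-\psi(\bar\nu)\Big|\le\theta+C_\theta\,d(\nu).
\]
(ii) For each $r>0$ there is $c>0$ with the following property. Let $\mathcal N\subset\mathcal P$ be nonempty, and suppose $d(\nu)\le c$ for every finitely supported $\nu$ on $\mathcal N$. Then $\mathcal NW$ splits into at most $k$ \emph{clusters} of diameter at most $2kr$, and points of different clusters are more than $r$ apart. Moreover, if $p_*=\sum_{t\in\mathcal T}\lambda_tp_t$, with $p_*$ and all $p_t$ in $\mathcal N$ and all $\lambda_t\ge\kappa$, then the points $p_tW$ lie in one cluster.
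\end{lemma}

\begin{proof}
(i) Consider the pairs $(\nu,\nu')$ with equal means, with $\nu'$ optimal, and with integrals of $H(pW)$ that differ by at least $\theta$. They form a compact set, on which $d(\nu)>0$ by Condition 3. So $d(\nu)$ is bounded away from zero there. Since entropy is bounded, (i) follows.

(ii) We claim that, for $c$ small enough, $\mathcal NW$ cannot contain $k+1$ points that are pairwise more than $r$ apart. Otherwise, letting $c\to0$ and taking limits gives $k+1$ points of $\mathcal P$ with distinct images, on which every measure is optimal. These points satisfy a linear relation whose coefficients sum to zero. Its positive and negative parts, once normalized, are optimal measures with the same mean and different images. This contradicts Condition 3.

Likewise, for $c$ small enough, $\|p_tW-p_*W\|\le r$ for all $t$ in the last assertion. Otherwise, in the limit, the point mass at $p_*$ and the measure with masses $\lambda_t$ at the $p_t$ would both be optimal, with the same mean and different images.

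Put two points of $\mathcal NW$ in the same cluster if they are joined by a chain in $\mathcal NW$ with steps of length at most $r$. Only the diameter bound remains. A chain that gets farther than $2kr$ from its starting point visits a distance in $((2j-1)r,2jr]$ for each $j=1,\dots,k$. Together with the starting point, this gives $k+1$ points that are pairwise more than $r$ apart, which we have excluded.
\end{proof}

Set $\eta=\Delta/n\to0$ and $\Psi^*=\langle\psi(P_{X_i})\rangle$.

\begin{lemma} \label{lower}
If $Z\to X^n\to(Y^n,T^n)$ and $H(Z|T^n)=o(n)$, then $H(Z|Y^n)=o(n)$, and
\[
H(Y^n|Z)-H(T^n|Z)=\sum_i\hat\phi(P_{X_i})-o(n),\qquad H(T^n|Z)\ge n\Psi^*-o(n).
\]
\end{lemma}

\begin{proof}
Let $\nu_i$ be the law of $P_{X_i|Z,Y^{i-1},T_{i+1}^n}$. By Lemma \ref{csiszar},
\[
0\le\sum_id(\nu_i)=\sum_i\hat\phi(P_{X_i})-H(Y^n|Z)+H(T^n|Z)=\Delta+H(Z|T^n)-H(Z|Y^n).
\]
This proves the first two claims and shows that $\sum_id(\nu_i)=o(n)$. The third follows from $H(T^n|Z)\ge\sum_iH(T_i|Z,Y^{i-1},T_{i+1}^n)$ and Lemma \ref{compact}(i).
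\end{proof}

\subsubsection*{Step 2: A conservation law}

Independently for each coordinate $j$, and independently of all other variables, put $j$ in a set $A$ with probability $s$, in a set $S$ with probability $\delta$, and in neither with probability $1-s-\delta$. The observation $O_j$ records this choice. It also records $Y_j$ if $j\in A$, an erasure symbol $*$ if $j\in S$, and $T_j$ otherwise. Let $O_{\sim i}=(O_j)_{j\ne i}$, and define
\[
\pi_i=P_{X_i|O_{\sim i}},\qquad \xi_i=\pi_iW=P_{T_i|O_{\sim i}},\qquad g_i=\ell_{P_{X_i}}-\phi,
\]
\[
G(s,\delta)=\av{\E\,g_i(\pi_i)}\ge0,\qquad \Psi(s,\delta)=\av{H(T_i|O_{\sim i})}.
\]
Since $\E\pi_i=P_{X_i}$, Lemma \ref{compact}(i) gives
\begin{align}
|\Psi-\Psi^*|\le\theta+C_\theta G. \label{flux}
\end{align}
Consider the polynomial
\[
F(s,\delta)=\tfrac1nH(O^n|A,S)-s\av{\hat\phi(P_{X_i})}.
\]
We differentiate one coordinate at a time, as in the area theorem \cite{AKB}, and find
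\begin{align}
\partial_sF=-G,\qquad\partial_\delta F=-\Psi,\qquad\text{and hence}\qquad\partial_\delta G=\partial_s\Psi. \label{law}
\end{align}
Also, $\int_0^1G(s,0)\,ds=F(0,0)-F(1,0)=\eta$.

For $z\in\mathcal T\cup\{*\}$, a superscript $j\to z$ means that $O_j$ is replaced by the observation $T_j=z$, or by an erasure if $z=*$. Define
\[
\mathcal E(s,\delta)=\Big\langle\sum_{j\ne i}\E\|\xi_i^{j\to T_j}-\xi_i^{j\to*}\|^2\Big\rangle=-\partial_\delta\av{\E\|\xi_i\|^2}.
\]
The equality holds because $\xi_i^{j\to*}$ is a conditional expectation of $\xi_i^{j\to T_j}$. So the integral of $\mathcal E$ over any interval of $\delta$ is at most one. This averaging device is in the spirit of \cite{Mon}.

\begin{lemma} \label{point}
There are positive sequences $s=s_n\to0$ and $\delta=\delta_n\to0$ such that
\[
G(s,\delta)=o(\delta),\qquad\mathcal E(s,\delta)\le4/\delta,
\]
and each of $\Psi(s,0)$, $\Psi(s,\delta)$, $\Psi(0,s)$ and $\Psi(0,s+\delta)$ equals $\Psi^*+o(1)$.
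\end{lemma}

\begin{proof}
Fix $0<\epsilon\le1/8$, and let $\theta=\epsilon^2$ and $C=C_\theta$. For $0\le\delta\le\epsilon/C$, equations (\ref{flux}) and (\ref{law}) give
\[
\frac{d}{d\delta}\int_{C\delta}^{3\epsilon-C\delta}G(s,\delta)\,ds
=(\Psi-CG)(3\epsilon-C\delta,\delta)-(\Psi+CG)(C\delta,\delta)\le2\theta.
\]
Hence $\int_\epsilon^{2\epsilon}G(s,\delta)\,ds\le\eta+2\theta\delta$ in this range.

Let $\delta_0=\epsilon/(2C)$, and take $n$ so large that $\eta\le\theta\delta_0$. On the rectangle $[\epsilon,2\epsilon]\times[\delta_0,2\delta_0]$, the mean of $G(s,\delta)+G(s,0)$ is at most $6\epsilon\delta_0$, and the mean of $\mathcal E$ is at most $1/\delta_0$. So some point of the rectangle has
\[
G(s,\delta)+G(s,0)\le12\epsilon\delta,\qquad\mathcal E(s,\delta)\le2/\delta_0\le4/\delta.
\]
Letting $\epsilon\to0$ slowly with $n$ defines $s_n$ and $\delta_n$. By (\ref{flux}), $\Psi(s,0)=\Psi^*+o(1)$.

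Since conditioning reduces entropy, both $\Psi(s,\delta)$ and $\Psi(0,s)$ lie between $\Psi(s,0)$ and $\Psi(0,s+\delta)$. It remains to bound the last quantity from above. Fix any $\theta>0$ and let $b=1/C_\theta$. For $0\le x\le b$,
\[
\frac{d}{dx}F(1-C_\theta x,\,x)=C_\theta G-\Psi\ge-\Psi^*-\theta.
\]
Therefore $\int_0^b\Psi(0,x)\,dx=F(0,0)-F(0,b)\le\eta+b(\Psi^*+\theta)$. The function $\Psi(0,x)$ is nonnegative and nondecreasing in $x$, so for large $n$,
\[
(b-s-\delta)\,\Psi(0,s+\delta)\le\eta+b(\Psi^*+\theta).
\]
Let $n\to\infty$ and then $\theta\to0$.
\end{proof}

\subsubsection*{Step 3: An isoperimetric inequality with erasures}

The next lemma is related to Talagrand's isoperimetric inequality \cite{Tal}, and the first half of its proof follows the semigroup method of Ledoux \cite{Ledoux}. The additional feature is that the separating set may be reached only through a rare erasure.

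\begin{lemma} \label{iso}
Let $T_1,\dots,T_m$ be independent, each taking every value in $\mathcal T$ with probability at least $\kappa$. Obtain $O$ from $T=(T_1,\dots,T_m)$ by erasing each coordinate independently with probability $\delta\in(0,1/2]$. Let $f:(\mathcal T\cup\{*\})^m\to[0,1]$, and put
\[
a_j(o)=\max_{t,t'\in\mathcal T}|f(o^{j\to t})-f(o^{j\to t'})|.
\]
Let $\mathcal B$ be a set that meets $\{o^{j\to z}:z\in\mathcal T\cup\{*\}\}$ whenever $a_j(o)>0$. Put $\beta=\Pr[O\in\mathcal B]$ and $J=\E\sum_ja_j(O)^2$. Then, for every $h:\mathcal T^m\to[0,1]$,
\[
|\Cov(f(O),h(T))|\le K\big(\sqrt{\beta J}+\sqrt{\beta/\delta}\big),
\]
where $K$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
Let $E_j$ be the operator that averages over $T_j$, and let $N_\rho=\prod_j(\rho\,\mathrm{Id}+(1-\rho)E_j)$. Let $N_\rho^{(j)}$ be the same product without its $j$th factor. Since $N_1h=h$ and $N_0h=\E h$,
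\[
\Cov(f(O),h(T))=\int_0^1\sum_j\E\big[f(O)\,\big((\mathrm{Id}-E_j)N_\rho^{(j)}h\big)(T)\big]\,d\rho.
\]
Let $w_j(t)$ be the oscillation of $N_\rho^{(j)}h$ in coordinate $j$ at the point $t$. It does not depend on $t_j$. Conditionally on the erased set $S$ and on the other coordinates, the $j$th term is a covariance over $T_j$. Its absolute value is therefore at most $\E[a_j(O)w_j(T)]$.

Fix $t\in\mathcal T^m$, and obtain $T'$ by independently resampling each coordinate of $t$ with probability $1-\rho$. The function $z\mapsto\E[h(T')|T_j'=z]$ has oscillation $w_j(t)$, and each $z$ has probability at least $(1-\rho)\kappa$. Since the coordinates of $T'$ are independent,
\[
\tfrac12(1-\rho)\kappa\sum_jw_j(t)^2\le\sum_j\Var\big(\E[h(T')|T'_j]\big)\le\Var h(T')\le\tfrac14.
\]
The function $(2\kappa(1-\rho))^{-1/2}$ is integrable on $[0,1]$. So, after rescaling, it suffices to prove that
\begin{align}
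\E\sum_ja_jw_j\le(2/\kappa+2)\sqrt{\beta J}+\sqrt{\beta/\delta} \label{goal}
\end{align}
when $\sum_jw_j^2\le1$ pointwise.

Fix the values and erasures of all coordinates other than $j$. This fixes $a_jw_j$. If $a_j>0$, some value of $O_j$ puts $O$ in $\mathcal B$. That value has probability $\delta$ if it is $*$, and at least $\kappa/2$ otherwise. Hence
\begin{align}
\E\sum_ja_jw_j\le\frac2\kappa\,\E\Big[1_{\mathcal B}(O)\sum_ja_jw_j\Big]+\frac1\delta\,\E\Big[1_{\mathcal B}(O)\sum_{j\in S}a_jw_j\Big]. \label{split}
\end{align}
By the Cauchy--Schwarz inequality, the first term is at most $(2/\kappa)\sqrt{\beta J}$.

For the second term, fix $\lambda>0$ and put $v_j=\min\{w_j,w_j^2/\lambda\}$. Then $a_jw_j\le\lambda a_j^2+v_j$, as one sees by considering whether $w_j\le\lambda a_j$ and using $a_j\le1$. Since $a_j$ is independent of the event $j\in S$, we have $\delta^{-1}\E\sum_{j\in S}a_j^2=J$. Given $T$, the variable $\delta^{-1}\sum_{j\in S}v_j$ has mean $\sum_jv_j\le1/\lambda$ and variance at most $\delta^{-1}\sum_jv_j^2\le1/\delta$. So the second term of (\ref{split}) is at most
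\[
\lambda J+\beta/\lambda+\sqrt{\beta/\delta}.
\]
Taking the infimum over $\lambda$ proves (\ref{goal}).
\end{proof}

\subsubsection*{Step 4: The labels do not depend on the noise}

Take $(s,\delta)$ from Lemma \ref{point}. Let $\hat\xi_i$ be the conditional law of $T_i$ given $A$ and $(T_j)_{j\notin A\cup\{i\}}$. It is a function of $(A,T^n)$. Let $\check\xi_i$ be the conditional law of $T_i$ given $A$, $S$ and $(T_j)_{j\notin A\cup S\cup\{i\}}$. It uses a subset of the outputs used by $\xi_i$, and a subset of those used by $\hat\xi_i$. Thus
\[
\av{\E D(\xi_i\|\check\xi_i)}=\Psi(0,s+\delta)-\Psi(s,\delta),\qquad
\av{\E D(\hat\xi_i\|\check\xi_i)}=\Psi(0,s+\delta)-\Psi(0,s).
\]
Both tend to zero by Lemma \ref{point}. By Pinsker's inequality,
\begin{align}
\av{\E\|\hat\xi_i-\xi_i\|}\to0. \label{close}
\end{align}

Fix $r>0$, take $c$ from Lemma \ref{compact}(ii), and let
\[
\mathcal N_i=\{p\in\mathcal P_{P_{X_i}}:g_i(p)\le c\}.
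\]
This set is nonempty, since it carries the optimal measures with mean $P_{X_i}$. Every $\nu$ on it has $d(\nu)\le\int g_i\,d\nu\le c$. So $\mathcal N_iW$ splits into at most $k$ clusters $\mathcal A_{i,u}$. Define $\hat U_i$ to be the index of the cluster nearest to $\hat\xi_i$, with ties broken by a fixed rule. Markov's inequality gives
\begin{align}
\bar\beta:=\av{\Pr[\pi_i\notin\mathcal N_i]}\le G(s,\delta)/c=o(\delta). \label{beta}
\end{align}
Let $\Omega_i$ be the event that $\pi_i\in\mathcal N_i$ and $\|\hat\xi_i-\xi_i\|<r/2$. On $\Omega_i$ we have $\xi_i\in\mathcal A_{i,\hat U_i}$. By (\ref{close}) and (\ref{beta}), $\langle\Pr[\Omega_i]\rangle\to1$.

For each $i$ and each cluster index $u$, put
\[
f=\max\{0,\,1-\operatorname{dist}(\xi_i,\mathcal A_{i,u})/r\},\qquad h=1\{\hat U_i=u\}.
\]
Then $f=h$ on $\Omega_i$. Condition on $(X^n,A,Y_A)$. The variables $T_j$ with $j\notin A\cup\{i\}$ are now independent, and each takes every value with probability at least $\kappa$. They are erased independently with probability $\delta/(1-s)$, which lies in $[\delta,1/2]$. The function $h$ depends only on these $T_j$, and $f$ depends only on the corresponding $O_j$. Both are defined for all arguments, because $W$ is positive.

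We apply Lemma \ref{iso} with $\mathcal B=\{\pi_i\notin\mathcal N_i\}$. To check its hypothesis, note that
\[
\pi_i^{j\to*}=\sum_t\lambda_t\,\pi_i^{j\to t},\qquad\lambda_t=\Pr[T_j=t\mid(O_l)_{l\ne i,j}]\ge\kappa.
\]
If all these posteriors lie in $\mathcal N_i$, then Lemma \ref{compact}(ii) puts all the $\xi_i^{j\to t}$ in one cluster. Since $f$ is constant on each cluster, $a_j=0$, as required.

Next, $a_j\le(2/r)\max_t\|\xi_i^{j\to t}-\xi_i^{j\to*}\|$. Given $X^n$ and the other observations, $T_j$ takes the maximizing value with probability at least $\kappa$. So the quantity $J$, averaged over the conditioning and over $i$, is at most
\[
\frac{4\,\mathcal E(s,\delta)}{r^2\kappa}\le\frac{16}{r^2\kappa\delta}.
\]
Under the conditioning, $\Var h\le|\Cov(f,h)|+\E|f-h|$, and the law of $h$ does not depend on $Y_A$. Averaging, with the Cauchy--Schwarz inequality, and summing over $u$, we obtain
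\begin{align}
\Big\langle\sum_u\E\Var\big(1\{\hat U_i=u\}\mid X^n,A\big)\Big\rangle
\le kK\Big(\frac4{r\sqrt\kappa}+1\Big)\sqrt{\frac{\bar\beta}{\delta}}+k\av{\Pr[\Omega_i^c]}\to0. \label{frozen}
\end{align}

\subsubsection*{Step 5: The cloud center}

Let $\tilde T^n$ be another output of $W$ with input $X^n$ and fresh noise. Define $U^n$ from $(A,\tilde T^n)$ by the rule that defines $\hat U^n$ from $(A,T^n)$. Given $(X^n,A)$, the two sequences are independent and identically distributed. So $\langle\Pr[U_i\ne\hat U_i]\rangle$ equals the left side of (\ref{frozen}).

Choose a point $q_{i,u}$ in each cluster $\mathcal A_{i,u}$. On $\Omega_i\cap\{U_i=\hat U_i\}$ we have $\|q_{i,U_i}-\xi_i\|\le2kr$. All entries of both vectors are at least $\kappa$, so
\[
\av{\E[-\log q_{i,U_i}(T_i)]}\le\av{\E[-\log\xi_i(T_i)]}+2kr/\kappa+o(1)=\Psi^*+2kr/\kappa+o(1).
\]
Letting $r\to0$ slowly with $n$, we have
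\begin{align}
\av{\Pr[U_i\ne\hat U_i]}\to0,\qquad\av{\E[-\log q_{i,U_i}(T_i)]}\le\Psi^*+o(1). \label{two}
\end{align}

Write $\tilde T^n$ as a function of $X^n$ and an independent seed. Let $\omega$ consist of this seed and $A$; it is independent of $(X^n,Y^n,T^n)$. By Markov's inequality, the first bound in (\ref{two}) holds conditionally on $\omega$ for a set of values of probability $1-o(1)$. The second quantity is nonnegative, so its conditional mean on this set is still at most $\Psi^*+o(1)$. We can therefore fix a value of $\omega$ for which both bounds hold. Now $U^n$ is a function of $X^n$, and $\hat U^n$ is a function of $T^n$.

Fano's inequality gives $H(U^n|T^n)\le\sum_iH(U_i|\hat U_i)=o(n)$. So Lemma \ref{lower} applies to $Z=U^n$, and (a) follows. That lemma and (\ref{two}) also give
\begin{align}
n\Psi^*-o(n)\le H(T^n|U^n)\le\sum_iH(T_i|U_i)\le n\Psi^*+o(n). \label{sandwich}
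\end{align}
Using Lemma \ref{lower} again, and then the definition of $\hat\phi$,
\[
H(Y^n|U^n)=\sum_i\big[\hat\phi(P_{X_i})+H(T_i|U_i)\big]-o(n)\ge\sum_iH(Y_i|U_i)-o(n)\ge H(Y^n|U^n)-o(n).
\]
These two chains prove (b) and the first claim of (c). The second claim of (c) follows from (\ref{sandwich}) and $H(U^n)=I(U^n;T^n)+o(n)$.

For (d), apply Lemma \ref{lower} to the pair $(Z,U^n)$. With (\ref{sandwich}), it gives $I(Z;T^n|U^n)=o(n)$. Hence $H(Z|U^n)\le I(Z;T^n|U^n)+H(Z|T^n)=o(n)$.

Finally, (a) implies $H(Y^n)-H(T^n)=H(Y^n|U^n)-H(T^n|U^n)+o(n)$. Together with (b) and (c), this proves the converse statement. \qed

\subsection{Proof of Theorem \ref{codes}} \label{pfcodes}

Let $h_1$, $h_2$ and $h_T$ be the entropies of $Y_1^n$, $Y_2^n$ and $T^n$, divided by $n$. By Fano's inequality and Condition 1,
\begin{align}
R_1=h_1-H(Y_1|X_1)+o(1),\qquad R_2=h_2-h_T+o(1). \label{fano}
\end{align}
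Also, $h_j\le H(Y_j|Q)$ and $h_T\le H(T|Q)$. Since $\mathcal G_o$ is convex, the pair $(R_1,R_2)$ maximizes $\mu R_1+R_2$ over $\mathcal G_o$ for some $\mu\in[0,\infty]$, where $\mu=\infty$ means that it maximizes $R_1$.

\medskip\noindent
\emph{The case $\mu<1$ does not occur.} We show that it would put $(R_1,R_2)$ in $\mathcal G_N$. Use the observations of Step 2 above. Let $y(s)$ and $y_0(s)$ be the values of $\langle H(Y_{1i}|O_{\sim i})\rangle$ at the parameters $(s,0)$ and $(s,1-s)$, respectively. Let $t(s)=\Psi(s,0)$ and $t_0(s)=\Psi(0,s)$. Then $y_0\ge y$, the function $y_0$ is nonincreasing, and $t_0$ is nondecreasing. With all integrals over $[0,1]$, the differentiation in (\ref{law}) gives
\[
h_1=\int y_0,\qquad h_T=\int t_0,\qquad h_1-h_T=\int(y-t).
\]
Hence $\sigma:=\int(y_0-y)=\int(t_0-t)\ge0$.

For each $s$, the choice $U=O_{\sim Q}$, $\gamma=0$ shows that $(y(s)-H(Y_1|X_1),\,H(Y_2|Q)-t(s))$ lies in $\mathcal G_o$. Comparing with (\ref{fano}),
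\[
\mu y(s)-t(s)\le\mu h_1-h_T+o(1),\quad\text{uniformly in }s.
\]
The left side integrates to $\mu h_1-h_T+(1-\mu)\sigma$, so $\sigma\to0$.

The function $v=\mu y_0-t_0$ has mean $\mu h_1-h_T$, and it exceeds this mean by at most $y_0-y+o(1)$. So $v$ is within $o(1)$ of its mean in $L^1$. By monotonicity, $|t_0(s)-t_0(s')|\le|v(s)-v(s')|$. It follows that $\int|t_0-h_T|\to0$, and hence that $t_0(1-\epsilon)\le h_T+o(1)$ for each fixed $\epsilon\in(0,1)$.

Let $Z$ be a fresh output of $W$ with input $X_1^n$, in which each coordinate is erased with probability $1-\epsilon$. The two inputs are independent given $Z$, and
\[
h_j\le H(Y_j|Z,Q)+\epsilon\log|\mathcal T|\quad(j=1,2),\qquad H(T|Z,Q)\le t_0(1-\epsilon)\le h_T+o(1).
\]
By (\ref{fano}) and Condition 1, $R_j\le I(X_j;Y_j|Z,Q)+\epsilon\log|\mathcal T|+o(1)$ for $j=1,2$. Take $(Z,Q)$ as the time-sharing variable, let $n\to\infty$, and then let $\epsilon\to0$. We obtain $(R_1,R_2)\in\mathcal G_N$, contrary to assumption.

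\medskip\noindent
\emph{If $\mu\ge1$, then $\Delta=o(n)$.} Given $Q=i$, let $U^*$ attain $\hat\phi(P_{X_{1i}})$. Since $\hat\phi\ge\phi$, we have $I(U^*;Y_1|Q)\le I(U^*;T|Q)$. So $\gamma=I(U^*;Y_1|Q)$ is allowed in (\ref{o2}). Equality in (\ref{o1}) then defines a point $(R_1',R_2')\in\mathcal G_o$. By (\ref{deficit}) and (\ref{fano}),
\[
R_1'=I(X_1;Y_1|Q)\ge R_1-o(1),\qquad R_1'+R_2'\ge R_1+R_2+\Delta/n-o(1).
\]
If $\mu$ is finite, this gives $\mu R_1'+R_2'\ge\mu R_1+R_2+\Delta/n-o(1)$, so $\Delta=o(n)$. If $\mu=\infty$, then $R_1'\to R_1$, and the same conclusion follows from Pareto optimality and the compactness of $\mathcal G_o$.

\medskip\noindent
\emph{The structure of the code.} Apply Theorem \ref{main} to $X_1^n$. The resulting $U^n$ is a function of $M_1$, and part 2 holds. By Theorem \ref{main}(a) and (b),
\[
h_1=\gamma_n+H(Y_1|U,Q)+o(1),\qquad h_T=\gamma_n+H(T|U,Q)+o(1).
\]
With (\ref{fano}), the first equation gives (\ref{r1}). The bounds $h_1\le H(Y_1|Q)$ and $h_T\le H(T|Q)$ give (\ref{o2}) up to $o(1)$. The bound $h_2\le H(Y_2|Q)$ gives (\ref{r2}) with $\le$ in place of equality. The right sides of (\ref{r1}) and (\ref{r2}) form a pair within $o(1)$ of $\mathcal G_o$, so Pareto optimality forces equality.

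Because $U^n$ has entropy $n\gamma_n$, we also have
\[
h_2\le\gamma_n+\tfrac1nH(Y_2^n|U^n)\le\gamma_n+H(Y_2|U,Q).
\]
Subtracting $h_T$ proves (\ref{r3}) and completes part 3.

If $\gamma_n\to0$ along a subsequence, then (\ref{r1}) and (\ref{r3}) put $(R_1,R_2)$ in $\mathcal G_N$, with time-sharing variable $(U,Q)$. Hence $\liminf\gamma_n>0$. To estimate $U^n$, Receiver 2 decodes $M_2$, simulates $T^n$ from $(X_2^n,Y_2^n)$ by Lemma \ref{sim}, and applies the estimator of Theorem \ref{main}(a). This proves part 1.

Finally, if $Z$ is a function of $M_1$, then Lemma \ref{sim} gives $H(Z|T^n)=H(Z|X_2^n,Y_2^n)\le H(Z|Y_2^n)$. Part 4 follows from Theorem \ref{main}(d). \qed

\end{document}
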